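# Rescaling and quadratic minimisation: a short proof of asymptotic acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zverovich, Hutchings and Gauthier showed that optimally rescaling the iterates improves the asymptotic rate bound of greedy coordinate descent for convex quadratic maps. We give a short, self-contained proof of their theorem. Convexity along a segment shows that each line search is optimal over a plane, and the triangle inequality, applied to one direction of that plane, gives the rate. The argument covers singular matrices and both selection rules, and it specifies an iteration from which the accelerated bound holds. As a complement, we show that for the best-improvement rule the bound holds from the start.

## 1 Introduction

Coordinate descent (CD) minimises a convex quadratic map $D:\mathbb R^N\to\mathbb R$ by modifying one entry of the iterate at a time. Its iterations are cheap, and greedy selection rules make it converge linearly (see e.g. [5]). For a small additional cost, CD can be applied instead to the *relaxed map* $R(x)=\min_{s\geqslant0}D(sx)$ of [3].

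The main result of Zverovich, Hutchings and Gauthier [8, Theorem 4.3] is that this change improves the classical rate bound $1-\iota_Q$ to $1-\iota_Q\mathfrak a_\infty$ asymptotically, where $\mathfrak a_\infty\geqslant1$ (see Section 2). Their proof is the only one we know of. It establishes the quasiconvexity and pseudoconvexity of $R$, classifies the line searches, and computes the optimal step and the resulting improvement. It then proves convergence at the classical rate and passes to the limit in the improvement formula.

In this note, we prove the same theorem without computing a step size or an improvement, and without differentiating $R$ or using generalised convexity. We compare each iterate with one convenient point. When $R(0)=1$, this gives
$$
R(x^{(k+1)})\leqslant\bigg(1-\frac{\iota_Q}{\big(\mathfrak a_\infty^{-1/2}+R(x^{(k)})^{1/2}\big)^2}\bigg)R(x^{(k)}),
$$
which yields both convergence and acceleration (see Theorem 4.1).

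Several ingredients have precedents. The optimality of the line searches over planes is due to [8]; our contribution is its proof in Lemma 3.1. Minimising over the plane spanned by the iterate and a greedily chosen direction is Temlyakov's *free relaxation* [7]. Rusu [6] studies this planar update for positive-definite matrices through its closed form, with essentially cyclic and randomised selection. Comparison with a suboptimal point is a standard device for relaxed greedy algorithms [1, 4]. Campbell and Broderick [2] minimise the same type of relaxed map under non-negativity constraints. They also start from the best single direction to keep the line searches feasible, and they bound the contraction factor by a function of the current error, with different constants.

Section 2 sets out the framework, and Section 3 contains the one property of $R$ that we need. The theorem is proved in Section 4, which ends with non-asymptotic complements. Section 5 compares the two proofs. Appendix A, which the main proof does not use, gives a short derivation of the full line-search classification of [8].

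## 2 Framework and notations

Let $Q\in\mathbb R^{N\times N}$ be symmetric positive-semidefinite with, as in [8], $Q_{i,i}>0$ for all $i\in[N]=\{1,\dots,N\}$. We write $\langle x\,|\,z\rangle=x^TQz$ and $\|x\|=\langle x\,|\,x\rangle^{1/2}$. Orthogonality refers to this form, and the Cauchy–Schwarz and triangle inequalities hold even when $Q$ is singular. The canonical basis is $\{e_i\}_{i\in[N]}$, and we set $u_i=e_i/\|e_i\|$.

*Quadratic and relaxed maps.* Given $c=Q\alpha\neq0$, define
$$
D(x)=\|\alpha-x\|^2\quad\text{and}\quad R(x)=\min_{s\geqslant0}D(sx).
$$
We have $R(x)<R(0)$ exactly on the cone $\mathscr C=\{x\mid c^Tx>0\}$. For $x\in\mathscr C$, the optimal rescaling is $s_x=\langle\alpha\,|\,x\rangle/\|x\|^2>0$. The *rescaled point* $y=s_xx$ and the *residual* $r=\alpha-y$ satisfy
$$
\langle r\,|\,y\rangle=0\quad\text{and}\quad\|r\|^2=D(y)=R(x).\tag{1}
$$
On any linear subspace, $D$ attains its minimum, since this is a least-squares problem. By definition of $R$, that value is also the minimum of $R$ on the subspace.

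*Constants.* With $\lambda_{\min}(Q)$ the smallest non-zero eigenvalue of $Q$, the constants of [8] are
$$
\iota_Q=\frac{\lambda_{\min}(Q)}{N\max_iQ_{i,i}}\quad\text{and}\quad
\mathfrak a_\infty=\min_{i\in[N]}\Big(1-\frac{c_i^2}{Q_{i,i}\,c^TQ^\dagger c}\Big)^{-1},
$$
where $c^TQ^\dagger c=\|\alpha\|^2$. We set $\kappa=\iota_Q\mathfrak a_\infty$.

*Normalisation.* Multiplying $\alpha$ and $c$ by a positive number multiplies $R$ by a constant. It changes neither the constants above nor the iterates of Section 4, so we assume that $\|\alpha\|=1$. Put $\gamma_i=\langle\alpha\,|\,u_i\rangle\in[-1,1]$ and $\sigma_i=(1-\gamma_i^2)^{1/2}$. Expanding the squares gives
$$
\|u_i-\gamma_i\alpha\|^2=\sigma_i^2=\min_{t\in\mathbb R}D(te_i).\tag{2}
$$
With $\sigma=\max_i\sigma_i$, we have $\mathfrak a_\infty=1/\sigma^2$ and $\kappa=\iota_Q/\sigma^2$. We assume that $\sigma>0$. Otherwise $\mathfrak a_\infty$ is not finite, and condition (3) below makes the initial iterate optimal.

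## 3 A property of the relaxed map

A line search along $v$ is optimal over a whole plane as soon as its starting point is at least as good as every multiple of $v$.

**Lemma 3.1.** *Let $x\in\mathscr C$ and $v\in\mathbb R^N$ satisfy $R(x)\leqslant\min_{t\in\mathbb R}D(tv)$. Then $t\mapsto R(x+tv)$ attains its minimum on $\mathbb R$, and*
$$
\min_{t\in\mathbb R}R(x+tv)=\min_{z\in\operatorname{span}\{x,v\}}D(z).
$$

*Proof.* Let $y=s_xx$, and let $p=\lambda y+\mu v$ minimise $D$ on the span. As $R\geqslant D(p)$ on the span, it suffices to find $t$ with $R(x+tv)\leqslant D(p)$. If $D(p)=D(y)$, take $t=0$.

Otherwise, convexity gives $D<D(y)=R(x)$ on the segment $(y,p]$, which therefore contains no multiple of $v$. Along this segment the coefficient of $y$ thus moves from $1$ to $\lambda$ without vanishing, so $\lambda>0$. Hence $p$ is a positive multiple of some $x+tv$, and $R(x+tv)\leqslant D(p)$. ∎

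## 4 Coordinate descent with gradient-based rules

### 4.1 Preliminaries

The exact CD of [8] starts from a point $x^{(0)}\in\mathscr C$ satisfying the *initialisation condition*
$$
R(x^{(0)})\leqslant\min\{R(-e_i),R(e_i)\}=\min_{t\in\mathbb R}D(te_i),\quad i\in[N].\tag{3}
$$
At $x=x^{(k)}$, with residual $r$, a coordinate $i^{(k)}$ is chosen by one of two rules:

- the *$\mathcal H$ rule* maximises $[s_xQx-c]_i^2/Q_{i,i}=\langle r\,|\,u_i\rangle^2$;
- the *best-improvement (BI) rule* makes the minimum of $R$, equivalently of $D$, over $\operatorname{span}\{x,e_i\}$ as small as possible.

The next iterate $x^{(k+1)}$ minimises $R$ on the line $x^{(k)}+\mathbb Re_{i^{(k)}}$. Ties may be broken in any way. We write $R_k=R(x^{(k)})$.

A line search cannot increase $R$, so it preserves both (3) and membership of $\mathscr C$. By induction, Lemma 3.1 applies at every iteration. The sequence is thus well defined, and by (2) and (3),
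$$
R_{k+1}=\min_{z\in\operatorname{span}\{x^{(k)},\,e_{i^{(k)}}\}}D(z)\leqslant R_k\leqslant\sigma^2.\tag{4}
$$

We also need the usual averaging inequality for greedy CD (see [5] and [8, Lemma 4.1]). Since $Q^2-\lambda_{\min}(Q)Q$ is positive-semidefinite,
$$
\frac1N\sum_{i\in[N]}\langle z\,|\,u_i\rangle^2
=\frac1N\sum_{i\in[N]}\frac{[Qz]_i^2}{Q_{i,i}}
\geqslant\frac{z^TQ^2z}{N\max_iQ_{i,i}}
\geqslant\iota_Q\|z\|^2,\quad z\in\mathbb R^N.\tag{5}
$$

### 4.2 Asymptotic acceleration

The following statement is [8, Theorem 4.3], with an explicit value of $k_\varepsilon$.

**Theorem 4.1.** *Let $\{x^{(k)}\}_{k\geqslant0}$ be generated by an exact CD for $R$ with the $\mathcal H$ or the BI rule. For $\varepsilon\in(0,1)$, set $k_\varepsilon=\lceil(8/\kappa)\log(2/\varepsilon)\rceil$. Then*
$$
R(x^{(k)})\leqslant\big(1-(1-\varepsilon)\iota_Q\mathfrak a_\infty\big)^{k-k_\varepsilon}R(x^{(k_\varepsilon)}),\quad k\geqslant k_\varepsilon.
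$$

*Proof.* Let $y$ and $r$ be the rescaled point and the residual of $x^{(k)}$. Let $i$ maximise $\langle r\,|\,u_i\rangle^2$, with $i=i^{(k)}$ under the $\mathcal H$ rule. Consider the direction
$$
w=u_i-\gamma_iy=(u_i-\gamma_i\alpha)+\gamma_ir.
$$
By (1) and (5), the first expression gives $\langle r\,|\,w\rangle^2=\langle r\,|\,u_i\rangle^2\geqslant\iota_QR_k$. By (2) and the triangle inequality, the second gives $\|w\|\leqslant L$, where $L=\sigma+\sqrt{R_k}$.

For every $t\in\mathbb R$, the point $y+tw$ lies in $\operatorname{span}\{x^{(k)},e_i\}$. Under either rule, (4) therefore yields
$$
R_{k+1}\leqslant D(y+tw)=\|r-tw\|^2\leqslant R_k-2t\langle r\,|\,w\rangle+t^2L^2.
$$
Taking $t=\langle r\,|\,w\rangle/L^2$, we obtain
$$
R_{k+1}\leqslant\bigg(1-\frac{\iota_Q}{(\sigma+\sqrt{R_k})^2}\bigg)R_k.\tag{6}
$$

As $R_k\leqslant\sigma^2$, the factor in (6) is always at most $1-\kappa/4\leqslant e^{-\kappa/4}$, so $\sqrt{R_k}\leqslant\sigma e^{-\kappa k/8}$. For $k\geqslant k_\varepsilon$, we thus have $\sqrt{R_k}\leqslant\sigma\varepsilon/2$. Since $(1+\varepsilon/2)^{-2}\geqslant1-\varepsilon$, inequality (6) then gives
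$$
0\leqslant R_{k+1}\leqslant\big(1-(1-\varepsilon)\kappa\big)R_k,\quad k\geqslant k_\varepsilon.
$$
Iterating proves the theorem. (A negative factor would force $R_k=0$ for all $k\geqslant k_\varepsilon$, and the claim would be trivial.) ∎

**Remark 4.1.** Taking $w=u_i$ and $L=1$ in the same computation gives $R_{k+1}\leqslant(1-\iota_Q)R_k$, which recovers [8, Theorem 4.2 and Corollary 4.1]. Also, $\iota_Q$ enters only through (5). It can be replaced by any positive constant for which that inequality holds, such as the one in [8, Remark 4.2]. ◁

### 4.3 Non-asymptotic complements

The proof of the main theorem is complete. We now ask whether the waiting time $k_\varepsilon$ is needed. Define
$$
\bar{\mathfrak a}=\Big(\frac1N\sum_{i\in[N]}\sigma_i^2\Big)^{-1}\geqslant\mathfrak a_\infty.
$$
This is the harmonic mean of the terms whose minimum is $\mathfrak a_\infty$.

**Theorem 4.2.** *For all $k\geqslant0$, the following hold.*

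*(i) Under the BI rule, $R_{k+1}\leqslant(1-\iota_Q\bar{\mathfrak a})R_k$.*

*(ii) Under the $\mathcal H$ rule, $R_{k+1}\leqslant(1+\iota_Q\mathfrak a_\infty)^{-1}R_k$.*

*Proof.* We may assume that $R_k>0$; set $\eta=1-R_{k+1}/R_k\in[0,1]$. With $y$ and $r$ as above, the vectors $\hat y=y/\|y\|$ and $\hat r=r/\|r\|$ are orthonormal. Rotating them gives the orthonormal pair
$$
\alpha=\|y\|\hat y+\|r\|\hat r\quad\text{and}\quad h=\|y\|\hat r-\|r\|\hat y.
$$
Hence $\langle\hat y\,|\,u_i\rangle^2+\langle\hat r\,|\,u_i\rangle^2=\gamma_i^2+\langle h\,|\,u_i\rangle^2$, and the direction $w_i=u_i-\langle\hat y\,|\,u_i\rangle\hat y$ satisfies
$$
\|w_i\|^2=\sigma_i^2+\langle\hat r\,|\,u_i\rangle^2-\langle h\,|\,u_i\rangle^2.
$$

Let $i$ be arbitrary under the BI rule, and let $i=i^{(k)}$ under the $\mathcal H$ rule. By (4), the polynomial
$$
D(y+tw_i)-R_{k+1}=t^2\|w_i\|^2-2t\langle r\,|\,u_i\rangle+\eta R_k
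$$
is non-negative on $\mathbb R$. Therefore $\langle\hat r\,|\,u_i\rangle^2\leqslant\eta\|w_i\|^2$, that is,
$$
(1-\eta)\langle\hat r\,|\,u_i\rangle^2+\eta\langle h\,|\,u_i\rangle^2\leqslant\eta\sigma_i^2.\tag{7}
$$

Under the BI rule, average (7) over $i$ and apply (5) to $\hat r$ and $h$. This gives $\iota_Q\leqslant\eta/\bar{\mathfrak a}$, which is (i). Under the $\mathcal H$ rule, $\langle\hat r\,|\,u_i\rangle^2\geqslant\iota_Q$, so (7) gives $(1-\eta)\iota_Q\leqslant\eta\sigma^2$, which is (ii). ∎

For the BI rule, the bound of Theorem 4.1 thus holds with $\varepsilon=0$ and $k_\varepsilon=0$. For the $\mathcal H$ rule, the waiting time cannot always be removed.

**Example 4.1.** Without normalising, take $Q=I_3$, $c=(1,4,-2)^T$ and $x^{(0)}=(0,3,-3)^T$. Then $s_{x^{(0)}}=1$ and $r=(1,1,1)^T$. Condition (3) reads $R_0=3\leqslant5$, and $\kappa=\frac13\cdot\frac{21}{20}$. The $\mathcal H$ rule may select the first coordinate, which gives $R_1=2$. Hence $R_1>(1-(1-\varepsilon)\kappa)R_0$ whenever $\varepsilon<1/21$.

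## 5 Discussion

Our proof shares with [8] the averaging inequality (5), and the plan of showing that the error becomes small before deducing the accelerated rate. It is simpler in two places.

First, the segment argument of Lemma 3.1 does the work of Theorems 3.1 and 3.2, Lemmas 3.1 and 3.2 and Corollary 3.1 of [8]. It needs no linear system, and no distinction between collinear and non-collinear directions.

Second, the direction $w=u_i-\gamma_iy$ uses the fixed coefficient $\gamma_i$ determined by the solution, rather than the optimal coefficient at the current iterate. Its length is then controlled by $\sigma$ and the current error alone. The resulting inequality (6) replaces the improvement formula and its factorisation [8, Lemma 3.3 and Remark 3.2], the separate convergence results [8, Theorem 4.2 and Corollary 4.1], and the limits of the normalised iterates and acceleration terms. This is also why $k_\varepsilon$ is explicit and depends only on $\kappa$ and $\varepsilon$.

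## A Line searches along arbitrary directions

For completeness, we derive [8, Theorem 3.2] from plane geometry. Set
$$
\Upsilon(x;v)=\langle\alpha\,|\,v\rangle\|x\|^2-\langle\alpha\,|\,x\rangle\langle v\,|\,x\rangle.
$$

**Theorem A.1.** *Let $x\in\mathscr C$, $v\in\mathbb R^N$, $z_t=x+tv$ and $E=\operatorname{span}\{x,v\}$. Suppose first that $Qx$ and $Qv$ are non-collinear.*

*(i) If $\Upsilon(v;x)>0$ and $\tau=\Upsilon(x;v)/\Upsilon(v;x)$, then $z_\tau$ lies in $\mathscr C$ and minimises $R$ on $E$.*

*(ii) If $\Upsilon(v;x)\leqslant0$, then $t\mapsto R(z_t)$ is monotonic, with infimum $\min\{R(-v),R(v)\}$. When $\Upsilon(v;x)=0$, this value is the minimum of $R$ on $E$.*

*If $Qx$ and $Qv$ are collinear, then $R$ is piecewise constant on $E$, with values $R(0)$ and $R(x)<R(0)$.*

*Proof.* In the non-collinear case, $E$ is a Euclidean plane for $\langle\cdot\,|\,\cdot\rangle$. By Cramer's rule, the orthogonal projection of $\alpha$ onto $E$ is
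$$
p=\frac{\Upsilon(v;x)\,x+\Upsilon(x;v)\,v}{\|x\|^2\|v\|^2-\langle x\,|\,v\rangle^2},
$$
and $p\neq0$ because $\langle p\,|\,x\rangle=c^Tx>0$. If $\theta\in[0,2\pi)$ is the oriented angle from $p$ to $z\in E\setminus\{0\}$, then
$$
R(z)=R(0)-\|p\|^2\max\{\cos\theta,0\}^2.
$$
The minimisers of $R$ on $E$ are thus the positive multiples of $p$, and they lie in $\mathscr C$. In case (i), $z_\tau$ is one of them.

As $t$ increases, the direction of $z_t$ turns monotonically from $-v$ to $v$ through the open half-plane $\{\lambda x+\mu v\mid\lambda>0\}$. In case (ii), this half-plane omits $p$, so $\theta$ moves monotonically through an open interval of length $\pi$ inside $(0,2\pi)$. Such an interval lies in $[0,3\pi/2]$ or in $[\pi/2,2\pi]$, and $\max\{\cos\theta,0\}$ is monotonic on each of these. Hence $R(z_t)$ is monotonic, with limits $R(-v)$ and $R(v)$. If $\Upsilon(v;x)=0$, then $p$ is a multiple of $v$, which completes (ii).

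Finally, if $Qv=bQx$, then $R(\lambda x+\mu v)=R((\lambda+b\mu)x)$. This equals $R(x)$ when $\lambda+b\mu>0$, and $R(0)$ otherwise. ∎
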